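# Exact and Asymptotic Reductions of Complex Riccati Ensembles with Lorentzian Heterogeneity: A Closure Criterion and a Sharp Relaxation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite ensembles $\dot z=z^2+\eta+c$ with Lorentzian $\eta$ and a common drive obeying $\mathrm{Im}\,c\ge0$. Initial distributions are arbitrary on a compact part of the upper half-plane and have density $O((1+|z|^2)^{-2})$ elsewhere. We answer a question of Pazó and Cestnik by showing that their six-dimensional system is not exact. For $c=i\Gamma+I(t)$ and an initial distribution independent of $\eta$, finitely many ODEs reproduce the mean field for all smooth real currents $I$ if and only if $\Gamma=0$ or the lower half-plane initially has no mass. Six real variables then suffice. For locally Lipschitz couplings of at most linear growth, with $\mathrm{Im}\,c$ bounded away from zero, the mean field exists globally and follows the two-dimensional reduced equation up to $O(t^{-2})$. No analyticity in $\eta$ is assumed, and the exponent is optimal.

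---

*Introduction.—* A few large populations of coupled units can be described exactly by a handful of ordinary differential equations (ODEs). The best known are phase oscillators, through the Ott–Antonsen ansatz [1], and quadratic integrate-and-fire (QIF) neurons, through the Lorentzian ansatz and its firing-rate equations (FREs) [2]. In both cases the average over the heterogeneity is computed as a residue, which requires analyticity in the heterogeneous parameter. Assumptions of this kind also underlie the attraction results of [3–5] (see the discussion in [6]), and the six-dimensional description of QIF transients by Pietras, Cestnik and Pikovsky [7].

For planar units, Cestnik and Martens reduced arrays of identical complex Riccati equations to three complex ODEs [8]. Reductions for identical units have since been placed in a general Lie-theoretic framework [9,10]. Pazó and Cestnik [11] treated heterogeneous Riccati units. They found an invariant family of densities and derived from it a six-dimensional system, whose long-time limit is a planar equation. They noted that their residue step might be unjustified, and asked whether the six-dimensional system is only an approximation. More recently, for Stuart–Landau oscillators, Tokunaga [12] gave an example in which a similar residue step fails, and proved weak attraction to a reduced manifold under analyticity assumptions.

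In this Letter we settle the question of [11] for constant quadratic and linear coefficients, a setting that contains both neural models of that work. The six-dimensional system is already in error at first order in time (Theorem 1). We then determine, for parameter-independent initial distributions, when *any* finite system of ODEs can give the response to all input currents (Theorem 2). Finally, under a growth condition and a strict sign condition on the coupling, we prove that the planar equation governs the long-time dynamics, even when no finite closure exists (Theorem 3). All proofs are in the Supplemental Material.

*Riccati ensembles in the thermodynamic limit.—* The units obey
$$\dot z_j=az_j^2+bz_j+\eta_j+i\Gamma+f(Z,t),$$
where $Z$ is the average of the $z_j$, and $a>0$ and $b\in\mathbb C$ are constants. The change $z\to\sqrt a\,(z+b/2a)$, $t\to\sqrt a\,t$ gives the normal form
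$$\dot z=z^2+\eta+c(t),\qquad c(t)=F(Z(t),t), \tag{1}$$
with $F=i\Gamma+f-b^2/4a$. The sign condition of [11] says that $\mathrm{Im}\,c$ does not change sign, and by conjugation we may take it nonnegative. We call *drive* any continuous function $c(t)$ with $\mathrm{Im}\,c\ge0$, whether prescribed or generated by the coupling. The parameter $\eta$ has density
$$g(\eta)=\frac{\delta/\pi}{(\eta-\eta_0)^2+\delta^2},\qquad\delta>0,$$
with a pole at $\eta_p=\eta_0+i\delta$.

The flow of (1) is a Möbius map $M_{\eta,t}$ of the Riemann sphere. If the units with parameter $\eta$ start from the probability distribution $\mu_\eta$, the mean field is
$$Z(t)=\int g(\eta)\int M_{\eta,t}(w)\,\mu_\eta(dw)\,d\eta. \tag{2}$$

Let $\mathbb H_\pm$ be the open upper and lower half-planes. We call a measurable family $(\mu_\eta)$ *admissible* if there are a constant $K_0$ and a compact set $\mathcal C\subset\mathbb H_+$, both independent of $\eta$, such that
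$$\mu_\eta(dw)\le K_0(1+|w|^2)^{-2}\,d^2w\quad\text{outside }\mathcal C.$$
Point masses are allowed in $\mathcal C$, and no continuity in $\eta$ is required. We show that (2) converges absolutely for admissible states.

*Test of the six-dimensional system.—* The densities of [11] are
$$\rho(z)=\frac{\alpha^2}{\pi(|z-q|^2+\alpha^2)^2}. \tag{3}$$
For each real $\eta$ this family is exactly invariant [11], with
$$\dot q=q^2+\eta+c-\alpha^2,\qquad\dot\alpha=(q+\bar q)\alpha. \tag{4}$$
Formal evaluation at $\eta_p$ leads to the system proposed there:
$$\dot Z=Z^2+\eta_p+c-A^2,\quad\dot A=(Z+Q)A,\quad\dot Q=Q^2+\eta_p+\bar c-A^2. \tag{5}$$

**Theorem 1.** *Let the initial density be (3), with $q_0$ and $\alpha_0>0$ independent of $\eta$. For every drive, the mean field (2) satisfies*
$$\dot Z(0^+)=q_0^2-\alpha_0^2+\eta_0+c(0)+i\delta\,\frac{\mathrm{Im}\,q_0}{\sqrt{(\mathrm{Im}\,q_0)^2+\alpha_0^2}}. \tag{6}$$
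*Hence it differs from the solution of (5) starting at $(q_0,\alpha_0,\bar q_0)$, for which the last term is $i\delta$.*

The error in the slope equals $2i\delta$ times the initial mass of $\mathbb H_-$. For the two panels of Fig. 1 in [11], its modulus is about $0.001$ and $0.02$, while $|\dot Z(0)|\approx40$. This is consistent with the close numerical agreement reported there.

*When a reduction to ODEs exists.—* We write the flow in variables of the type used in [7,8]:
$$M_{\eta,t}(w)=W+\frac{Y\xi}{1-S\xi},\qquad\xi=w-i, \tag{7}$$
$$\dot W=W^2+\eta+c,\quad\dot Y=2WY,\quad\dot S=Y,\qquad(W,Y,S)|_{t=0}=(i,1,0). \tag{8}$$
A subscript $p$ denotes the solution of (8) at $\eta=\eta_p$. The initial state enters through the function
$$H_\eta(S)=\int\frac{\xi}{1-S\xi}\,\mu_\eta(dw).$$

One may hope to repair (5) by changing or adding variables. To decide this, take $c=i\Gamma+I(t)$ with a fixed $\Gamma\ge0$ and a real current $I$. A *finite closure* is a system
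$$\dot X=\Phi(X,I(t),t),\qquad X(0)=X_0,\qquad Z(t)=\Theta(X(t),t), \tag{9}$$
on an open subset of some $\mathbb R^d$, which reproduces (2) on a fixed interval $[0,T_*]$ for every smooth real $I$. Here $\Phi$ is continuous and locally Lipschitz in $X$, and $\Theta$ is arbitrary. All these objects, including $d$ and $T_*>0$, may depend on the initial state.

**Theorem 2.** *Let $\mu_\eta=\mu$ be admissible and independent of $\eta$. A finite closure exists if and only if $\Gamma\,\mu(\mathbb H_-)=0$. More precisely:*

*(a) If $\mu(\mathbb H_-)=0$, then for every drive*
$$Z=\int M_{\eta_p,t}(w)\,\mu(dw)=W_p+Y_pH(S_p). \tag{10}$$

*(b) If $\Gamma=0$, then for every real current $Z$ is again a function of $(W_p,Y_p,S_p)$:*
$$Z=\int_{\mathbb H_+}M_{\eta_p,t}(w)\,\mu(dw)+\int_{\mathbb H_-}\overline{M_{\eta_p,t}(\bar w)}\,\mu(dw).$$

*(c) If $\Gamma>0$ and $\mu(\mathbb H_-)>0$, there is no finite closure of any dimension.*

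Part (a) is the counterpart for planar units of the formula in [7], with the residue step proved. Setting $c=F(Z,t)$ turns (8) and (10) into an exact six-dimensional system for the coupled ensemble. The main new statement is (c). Every density (3) with $\alpha>0$ has mass in $\mathbb H_-$, so for $\Gamma>0$ no system of the form (9) can replace (5).

The obstruction comes entirely from the tail of (3). If $\mathrm{Im}\,q_0>0$, restrict the initial density to the disc $|z-q_0|<\mathrm{Im}\,q_0$ and renormalize it. The mean value property turns (10) into $Z=M_{\eta_p,t}(q_0)$. Whatever the width $\alpha_0$, the mean field then solves the planar equation
$$\dot Z=Z^2+\eta_p+F(Z,t) \tag{11}$$
exactly from $t=0$.

*Long-time dynamics.—* We now allow arbitrary admissible states, which may depend on $\eta$ and may have mass in both half-planes.

**Theorem 3.** *Let $F$ be continuous, and locally Lipschitz in $Z$ uniformly in $t$. Suppose that $|F(Z,t)|\le L(1+|Z|)$ and $\mathrm{Im}\,F\ge\gamma>0$.*

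*(a) For every admissible initial state, Eqs. (1) and (2) have a unique continuous solution $Z$ on $[0,\infty)$. It is bounded, and*
$$Z=W_p+O(t^{-2}),\qquad\dot W_p=W_p^2+\eta_p+F(W_p,t)+O(t^{-2}). \tag{12}$$
*In the case of Theorem 2(a), both errors decay exponentially.*

*(b) The exponent $2$ is optimal. For every such $F$ that is independent of $Z$, some admissible state has $\limsup_{t\to\infty}t^2|Z-W_p|>0$.*

*(c) For the initial states of Theorem 1, the mean width $\int g(\eta)\alpha(\eta,t)\,d\eta$ lies between two positive multiples of $t^{-2}$ for all $t\ge1$.*

The power law is caused by the fast units. A unit with large $\eta$ remembers its initial condition for a time of order $\sqrt\eta$, and the units with $\eta>t^2$ form a fraction of order $t^{-2}$.

*Clustered neurons with chemical and electrical coupling.—* In the models of [11], the $j$-th cluster of QIF neurons has mean voltage $v_j$ and firing rate $r_j$, whose averages over all clusters are $V$ and $R$. With both global couplings present,
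$$\dot v_j=v_j^2-(\pi^2-\kappa)r_j^2+\eta_j+JR+g_e(V-v_j),\qquad\dot r_j=2v_jr_j+\frac\Delta\pi-g_er_j,$$
where $\kappa<\pi^2$ and $\Delta>0$. The variable $z_j=v_j-g_e/2+i(\pi^2-\kappa)^{1/2}r_j$ obeys (1) with
$$F=i\Gamma+JR+g_eV-g_e^2/4,\qquad\Gamma=(1-\kappa/\pi^2)^{1/2}\Delta>0.$$
Thus Theorem 3 applies at all coupling strengths, and (11) becomes
$$\dot V=V^2-(\pi^2-\kappa)R^2+\eta_0+JR,\qquad\dot R=2VR+\frac\Delta\pi+\frac{\delta}{(\pi^2-\kappa)^{1/2}}-g_eR. \tag{13}$$

**Corollary.** *For every admissible initial state, the limit set of $(V(t),R(t))$ as $t\to\infty$ is a compact, connected, invariant set of (13) contained in $R>0$. If $g_e=0$, it is a single fixed point.*

Here $\mathbb H_-$ corresponds to negative firing rates. Hence, for admissible $\eta$-independent states with positive rates, Eqs. (8) and (10) also give the whole transient exactly.

*Conclusions.—* The planar equation of [11] correctly describes the long-time mean field under the hypotheses of Theorem 3. The six-dimensional system (5) is not exact. For $\Gamma>0$ and $\eta$-independent admissible states, any mass in the lower half-plane rules out a finite closure, while in its absence three complex ODEs suffice.

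Our results concern the infinite ensemble with constant $a$ and $b$. They do not cover drives whose imaginary part changes sign. The proof of Theorem 2(c) uses currents of arbitrarily large amplitude, so it does not exclude closures designed for a restricted set of inputs. Theorem 1 has no such restriction.

## References

[1] E. Ott and T. M. Antonsen, Chaos **18**, 037113 (2008).

[2] E. Montbrió, D. Pazó, and A. Roxin, Phys. Rev. X **5**, 021028 (2015).

[3] E. Ott and T. M. Antonsen, Chaos **19**, 023117 (2009).

[4] B. Pietras and A. Daffertshofer, Chaos **26**, 103101 (2016).

[5] H. Dietert and B. Fernandez, "The mathematics of asymptotic stability in the Kuramoto model," arXiv:1801.01309.

[6] J. R. Engelbrecht and R. Mirollo, "Is the Ott-Antonsen manifold attracting?," arXiv:2002.07827.

[7] B. Pietras, R. Cestnik, and A. Pikovsky, Phys. Rev. E **107**, 024315 (2023).

[8] R. Cestnik and E. A. Martens, Phys. Rev. Lett. **132**, 057201 (2024).

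[9] E. A. Martens and S. Dharmavaram, "Lie meets network dynamics: Exact macroscopic reductions (finite systems)," arXiv:2607.12210.

[10] K. Tokunaga, "Low-dimensional reduction of mean-field coupled dynamical systems with units described by two real variables: Classification and applications," arXiv:2610.28715.

[11] D. Pazó and R. Cestnik, Phys. Rev. E **111**, L052201 (2025); arXiv:2503.15537.

[12] K. Tokunaga, "Exact low-dimensional reduction theory for populations of Stuart–Landau oscillators," arXiv:2608.04000.

[13] H. Weyl, Math. Ann. **68**, 220 (1910).

[14] X. Chen, "Ensemble observability of Bloch equations with unknown population density," arXiv:1903.09218.

[15] B. Simon and T. Wolff, Commun. Pure Appl. Math. **39**, 75 (1986).

[16] V. I. Yudovich, USSR Comput. Math. Math. Phys. **3**, 1407 (1963).

---

# Supplemental Material

The letters $C$ and $\beta$ denote positive constants that may change from line to line. We use the *extended dominated convergence theorem*: if $|f_n|\le h_n$, if $f_n\to f$ and $h_n\to h$ pointwise, and if $\int h_n\to\int h<\infty$, then $\int f_n\to\int f$.

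## I. Estimates on the flow

### A. Linearization

For $\mathrm{Im}\,\eta\ge0$, let $u$ solve $\ddot u=-(\eta+c)u$ with $u(0)=1$ and $\dot u(0)=-i$. It is entire in $\eta$. Differentiation gives the basic identity of Weyl's theory [13]:
$$P(t):=-\mathrm{Im}(\dot u\bar u)=1+\int_0^t\mathrm{Im}(\eta+c)\,|u|^2\,ds\ge1. \tag{S1}$$
So $u$ never vanishes, and (8) is solved by $W=-\dot u/u$, $Y=u^{-2}$, $S=\int_0^tY\,ds$. Equation (7) follows by substitution into (1).

The same identity with $\dot u(0)=-w$ shows that $M_{\eta,t}$ maps $\mathbb H_+$ into itself. Its pole $i+1/S$ therefore lies outside $\mathbb H_+$. Consequently,
$$|Y|=\frac{\mathrm{Im}\,W}{P}\le\mathrm{Im}\,W,\qquad S\in\mathbb D:=\{|S-i/2|\le1/2\}. \tag{S2}$$

If $|c|\le L$ on $[0,T]$, variation of constants and Gronwall's inequality give, for $k\ge1$ and $t\le T$,
$$\begin{aligned}\eta=k^2:&\quad u=\cos kt+O(1/k),&&\dot u=O(k),\\ \eta=-k^2:&\quad u=(1+O(1/k))\cosh kt,&&\dot u=O(k\cosh kt).\end{aligned} \tag{S3}$$
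The implied constants depend only on $L$ and $T$.

### B. A bound uniform in time

**Lemma 1.** *Let $W(t)\in\mathbb H_+$ solve $\dot W=W^2+h(t)$ with $|W(0)|\le1$. Suppose that $\mathrm{Im}\,h\ge\delta'>0$ and $|h|\le L(1+|W|)$, where $L\ge1$. Then $|W|\le C(L,\delta')$ at all times.*

*Proof.* The variable $\zeta=-1/W\in\mathbb H_+$ obeys $\dot\zeta=1+h\zeta^2$. It starts outside the disc $|\zeta|\le r:=1/(4L)$. Inside this disc we have $|h\zeta|\le2L$, hence $|\dot\zeta-1|\le1/2$ and
$$\frac d{dt}\mathrm{Im}\,\zeta=|\zeta|^2\,\mathrm{Im}\,h+2\,\mathrm{Re}(h\zeta)\,\mathrm{Im}\,\zeta\ge\delta'|\zeta|^2-4L\,\mathrm{Im}\,\zeta.$$
Since $\mathrm{Re}\,\dot\zeta\ge1/2$, each visit to the disc lasts at most $4r=1/L$. Whenever $|\zeta|\le r/2$, the current visit has already spent a time at least $r/3$ in the annulus $r/2\le|\zeta|\le r$. At such moments $\mathrm{Im}\,\zeta\ge e^{-4}\delta'r^3/12$. Thus $|\zeta|$ is bounded below. ∎

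### C. Dependence on the drive

**Lemma 2.** *Let $c_0,c_1$ be drives bounded by $L$ on $[0,T]$. For $t\le T$ put $\epsilon=\int_0^t|c_1-c_0|\,ds$. At time $t$, uniformly in real $\eta$,*
$$|Y_1/Y_0-1|+|S_1-S_0|\le C\epsilon.$$
*For $|\eta|\le\eta_1$ the right side can be replaced by $C(\eta_1)\,t\epsilon$. Also, $W_p$ changes by at most $C\epsilon$.*

*Proof.* Differentiate (8) along the drives $c_0+\theta(c_1-c_0)$, $0\le\theta\le1$. With
$$D(s,t)=\frac{S(t)-S(s)}{Y(s)}=\int_s^t\frac{u(s)^2}{u(r)^2}\,dr,$$
we obtain
$$\partial_\theta W=\int_0^t(c_1-c_0)\frac{Y(t)}{Y(s)}\,ds,\qquad\partial_\theta\log Y=2\int_0^t(c_1-c_0)D\,ds,$$
$$\partial_\theta S=\int_0^t(c_1-c_0)\,[S(t)-S(s)]\,D\,ds.$$
By (S2), $|S(t)-S(s)|\le1$, so $|D|\le|u(s)|^2$. By (S3) this is bounded on every half-line $\eta\ge-\eta_1$. For large negative $\eta$, (S3) gives $|u(s)/u(r)|\le3$ when $s\le r$, so $|D|\le9T$. This proves the uniform bound.

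For bounded $\eta$, including $\eta_p$, both $|u|$ and $1/|u|\le|\dot u|$ are bounded. Then $|D|\le Ct$ and $|Y(t)/Y(s)|\le C$, which gives the other two claims. ∎

## II. Evaluation of the mean field

### A. Average over the initial state

Let $\Lambda(x)=x\log(e+1/x)$. This function is increasing.

**Lemma 3.** *For an admissible state there is $K$ such that, for all $\eta$ and all $S,S'\in\mathbb D$,*
$$\int\Big|\frac{\xi}{1-S\xi}\Big|\,d\mu_\eta\le K,\qquad|H_\eta(S)-H_\eta(S')|\le K\Lambda(|S-S'|).$$
*For a density (3), $H$ is Lipschitz.*

*Proof.* The integrand is smooth on the compact set $\mathcal C\times\mathbb D$. In the variable $\zeta=1/\xi$, the rest of $\mu_\eta$ has mass at most $1$ and density at most $4K_0$, and the integrand is $1/(\zeta-S)$. This gives the first bound.

Let $x=|S-S'|$. The region $|\zeta-S|\le2x$ contributes $O(x)$ to the difference. Outside it, the two integrands differ by at most $2x|\zeta-S|^{-2}$, whose integral is $O(\Lambda(x))$.

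For (3), the density of $\zeta$ is again of the form (3). Its gradient is bounded and integrable, so its convolution with $1/\zeta$ has bounded gradient. ∎

### B. Average over the heterogeneity

**Lemma 4.** *Let $m$ be continuous on $\mathrm{Im}\,\eta\ge0$, holomorphic in the interior, and with values in $\mathbb H_+$. Then $\int g\,\mathrm{Im}\,m\,d\eta\le\mathrm{Im}\,m(\eta_p)$. If $\int g|m|\,d\eta<\infty$, then $\int gm\,d\eta=m(\eta_p)$. The latter applies to $m(\eta)=M_{\eta,t}(w)$ for every $w\in\mathbb H_+$, and in particular to $W$.*

*Proof.* For $\epsilon>0$, the function $m/(1-i\epsilon m)$ has values in $\mathbb H_+$ and modulus at most $\min(|m|,1/\epsilon)$. Being bounded, it obeys the Poisson formula, whose kernel at $\eta_p$ is $g$. Let $\epsilon\to0$. Fatou's lemma gives the first claim, and dominated convergence gives the second.

It remains to check integrability. For $\eta=k^2$, (S1) and (S3) give $|u|\ge1/|\dot u|\ge\beta/k$, and hence $|u|\ge\beta(|\cos kt|+1/k)$. Therefore
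$$|W|\le Ck^{3/2}|\cos kt|^{-1/2},$$
which is integrable against $g\,d\eta\le Ck^{-3}dk$. For $\eta=-k^2$ with $k$ large, $|W|\le Ck$. Finally, $|M_{\eta,t}(w)-W|\le C(w)\,\mathrm{Im}\,W$ by (7) and (S2). ∎

Lemmas 3 and 4 show that (2) converges absolutely and that
$$Z=W_p+\int g\,YH_\eta(S)\,d\eta,\qquad|Z-W_p|\le K\int g|Y|\,d\eta\le K\,\mathrm{Im}\,W_p. \tag{S4}$$
Extended dominated convergence, with majorant $Kg\,\mathrm{Im}\,W$, shows that $Z$ is continuous in $t$.

We also need a tail estimate. Suppose $|c|\le L$ for all times. For $\ell\ge1$, Lemma 1 applies to $W(i\ell^2,t/\ell)/\ell$ with $h=i+c/\ell^2$, and gives $|W(i\ell^2,t)|\le C\ell$. Lemma 4, used with the Lorentzian of center $0$ and half-width $\ell^2$, then gives $\int_{|\eta|\le4\ell^2}\mathrm{Im}\,W\,d\eta\le C\ell^3$. On the set $B_\ell=\{\ell^2\le|\eta|\le4\ell^2\}$ we have $g\le C\ell^{-4}$. Hence, uniformly in $t$,
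$$\int_{B_\ell}g\,\mathrm{Im}\,W\,d\eta\le C/\ell. \tag{S5}$$

### C. Proof of Theorem 1

First let $c=0$, and write $q=x+iy$. By (4), the ratio $y/\alpha$ is constant, and $x+i(y^2+\alpha^2)^{1/2}$ solves $\dot z=z^2+\eta$. Call its initial value $w_0\in\mathbb H_+$. Lemma 4 gives
$$Z=\mathrm{Re}\,M_{\eta_p,t}(w_0)+i\,\frac{y_0}{\mathrm{Im}\,w_0}\,\mathrm{Im}\,M_{\eta_p,t}(w_0).$$
The derivative of $M_{\eta_p,t}(w_0)$ at $t=0$ is $w_0^2+\eta_p$. This yields (6) for $c=0$.

Now replace the zero drive by a general one in (S4). The term $W_p$ changes by $c(0)t+o(t)$. Split the integral at $|\eta|=\eta_1\ge1$. By Lemma 2, the Lipschitz property of $H$, and (S5), it changes by at most
$$C(\eta_1)t^2+Ct\,\eta_1^{-1/2},$$
where the second constant is independent of $\eta_1$. Since $\eta_1$ is arbitrary, the change is $o(t)$. This proves (6). ∎

### D. Proof of Theorem 2(a) and (b)

The real axis has no mass. Exchange the integrals in (2) and apply Lemma 4 to each $w\in\mathbb H_+$. This proves (a).

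For real $c$ and $\eta$ we have $M_{\eta,t}(w)=\overline{M_{\eta,t}(\bar w)}$. For $w\in\mathbb H_-$ we may therefore apply Lemma 4 to $\bar w$. This proves (b). ∎

## III. Absence of a finite closure

We prove Theorem 2(c). Assume $\Gamma>0$ and $\mu(\mathbb H_-)>0$, and suppose that a closure (9) exists. We show that its state $X(T)$ determines the distribution of the units in $\mathbb H_-$ for each $\eta$ separately, and that $d$ numbers cannot do so. Recovering an ensemble from an averaged output is the theme of ensemble observability, see e.g. [14]. No result from that theory is used here.

Throughout this section, $\lambda=\eta+i\Gamma=k^2$.

### A. Maps generated by short currents

Let $\mathcal G$ consist of the families of Möbius maps $(G_\eta)$ that are limits, locally uniformly in complex $\eta$, of flows over intervals $[0,\tau_n]$. Here $\tau_n\to0$, and the currents are smooth, real and supported in $(0,\tau_n)$. The set $\mathcal G$ is closed under composition. Narrow pulses of fixed area show that it contains all real translations.

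The flow with zero current is
$$E_\tau(z)=\frac{z\cos k\tau+k\sin k\tau}{\cos k\tau-zk^{-1}\sin k\tau}.$$
By a diagonal argument, $\mathcal G$ contains every locally uniform limit, as $\tau\to0$, of maps $G'_\tau\circ E_\tau\circ G_\tau$ with $G_\tau,G'_\tau\in\mathcal G$. For $r>0$, expansion in $\tau$ gives
$$E_\tau\Big(z+\frac{1-1/r}\tau\Big)+\frac{1-r}\tau\to r^2z.$$
So $\mathcal G$ contains the positive dilations. Using them, we also obtain
$$\tau E_\tau(z/\tau)\to\frac z{1-z},\qquad\frac{E_\tau(\tau z)}\tau\to z+\lambda.$$
Thus $\mathcal G$ contains the semigroup $\mathcal G_0$ generated by
$$z\mapsto rz+s\quad(r>0,\ s\in\mathbb R),\qquad z\mapsto-1/z,\qquad z\mapsto z+\lambda.$$
Members of $\mathcal G_0$ are holomorphic in $\eta$, and map $\mathbb H_+$ into itself when $\mathrm{Im}\,\eta\ge0$.

### B. Reading off the mass of a half-plane

Fix $T<T_*$. Suppose that two smooth currents supported in $(0,T)$ give the same $X(T)$. Let $\nu^1_\eta$ and $\nu^2_\eta$ be the two distributions of units at time $T$. We claim that
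$$\int g(\eta)\,(\nu^1_\eta-\nu^2_\eta)\big(G_\eta^{-1}\mathbb H_-\big)\,d\eta=0\qquad\text{for all }G\in\mathcal G_0. \tag{S6}$$
The proof averages over a real parameter, as in spectral averaging [15], using
$$\int_{\mathbb R}\mathrm{Im}\frac1{x-z}\,dx=\pi\,\mathrm{sgn}\,\mathrm{Im}\,z. \tag{S7}$$

For real $x$, the family $G^x=1/(x-G)$ belongs to $\mathcal G_0$. Choose short currents whose flows tend to $G^x$, and append each of them to both histories. By (9), the resulting final mean fields $Z_n$ are the same for the two histories.

Fix one history $j$. The parameters $(W_n,Y_n,S_n)$ of the total flows converge pointwise in $\eta$ to those of $G^x_\eta\circ M_{\eta,T}$. In particular, $W_n$ tends to
$$W^x(\eta)=\frac1{x-G_\eta(W(\eta,T))}.$$
Lemma 4 gives $\int g\,\mathrm{Im}\,W^x\,d\eta\le\mathrm{Im}\,W^x(\eta_p)$. By (S7), both sides have integral $\pi$ over $x$. Equality therefore holds for almost every $x$. For such $x$,
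$$\int g\,\mathrm{Im}\,W_n\,d\eta=\mathrm{Im}\,W_n(\eta_p)\to\int g\,\mathrm{Im}\,W^x\,d\eta.$$
Extended dominated convergence in (S4) now yields
$$\mathrm{Im}\,Z_n\to\int g(\eta)\int\mathrm{Im}\frac1{x-G_\eta(z)}\,\nu^j_\eta(dz)\,d\eta.$$

For almost every $x$, this limit does not depend on $j$. Integrating it over $x$ with (S7) shows that the mean of $\mathrm{sgn}\,\mathrm{Im}\,G_\eta(z)$ does not depend on $j$ either. The initial points sent to $\mathbb R\cup\{\infty\}$ form a circle or line outside $\mathbb H_+$, which is $\mu$-null. This proves (S6).

### C. Localization in $\eta$ and $z$

Let $d\sigma=d^2z/(\mathrm{Im}\,z)^2$ be hyperbolic area on $\mathbb H_-$. Admissibility gives $\mu\le K_0\sigma$ there. The map $M_{\eta,T}^{-1}$ sends $\mathbb H_-$ into itself, so by the Schwarz–Pick lemma it does not increase $\sigma$. Hence $\nu^j_\eta\le K_0\sigma$ on $\mathbb H_-$, and we may write
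$$g(\eta)\,(\nu^1_\eta-\nu^2_\eta)(dz)=\varrho(\eta,z)\,d\sigma(z)$$
with $\varrho$ bounded and measurable.

For real $x$ put
$$\Psi_x(z)=-1/z-x-i\Gamma,\qquad D_{n,x}=\Psi_x^{\,n+2}(\mathbb H_-).$$
For real $\eta_*$, the inverse of $\Psi_{\eta-\eta_*}$ is $z\mapsto-1/(z+\lambda-\eta_*)$, which lies in $\mathcal G_0$. We may thus take $G_\eta^{-1}=r\Psi_{\eta-\eta_*}^{\,n+2}+s$ in (S6). Since $z\mapsto rz+s$ preserves $\sigma$,
$$\int_{\mathbb R}dx\int_{D_{n,x}}\varrho(\eta_*+x,\,rz+s)\,d\sigma(z)=0\qquad(\eta_*,s\in\mathbb R,\ r>0). \tag{S8}$$

We show that the measure in (S8) concentrates at one point. The set $D_{0,x}$ is a disc of diameter $1/\Gamma$ in the strip $\Gamma<-\mathrm{Im}\,z<\Gamma+1/\Gamma$, where the Euclidean and hyperbolic metrics are comparable. The map $\Psi_x$ sends this disc into itself, and multiplies hyperbolic lengths in it by
$$\big(1+\Gamma|z|^2/|\mathrm{Im}\,z|\big)^{-1}\le(1+\Gamma^2)^{-1}.$$
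Its iterates therefore converge to a fixed point $p(x)$, geometrically and uniformly in $x$.

On this disc, $\Psi_x'(z)=z^{-2}$ and $|z|\ge\Gamma$. By the chain rule and the geometric convergence, $|(\Psi_x^n)'|$ is comparable to $|p(x)|^{-2n}$ there. Hence, uniformly in $n$ and $x$,
$$C^{-1}|p(x)|^{-4n}\le\sigma(D_{n,x})\le C|p(x)|^{-4n}.$$
The fixed point satisfies $p+1/p=-x-i\Gamma$ and $\mathrm{Im}\,p<0$. It follows that $|p|>1$ and
$$2\big(|p|+1/|p|\big)=|x+i\Gamma-2|+|x+i\Gamma+2|.$$
The right side is even and strictly convex in $x$, with linear growth. So $|p(x)|$ grows linearly and has its only minimum at $x=0$. The measures $\mathbf 1_{D_{n,x}}(z)\,dx\,d\sigma(z)$, $n\ge1$, normalized to unit mass, therefore converge weakly to the point mass at $(0,p(0))$.

Let $\chi(\eta_*,s,r)$ be continuous with compact support in $\mathbb R^2\times(0,\infty)$. The function
$$(x,z)\mapsto\int\chi\,\varrho(\eta_*+x,rz+s)\,d\eta_*\,ds\,dr$$
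is bounded. It is also continuous, as one sees by a change of variables that moves $(x,z)$ into $\chi$. By (S8) and the weak convergence, it vanishes at $(0,p(0))$. Since $(s,r)\mapsto rp(0)+s$ parametrizes $\mathbb H_-$, we conclude that $\varrho=0$ almost everywhere. Continuity in $\eta$ then gives
$$\int\phi\,d\nu^1_\eta=\int\phi\,d\nu^2_\eta\qquad\text{for all }\eta\in\mathbb R,\ \phi\in C_c^\infty(\mathbb H_-). \tag{S9}$$

### D. Counting dimensions

Consider the $d+1$ values $\eta=1,\dots,d+1$. Choose $T<T_*$ so small that, for zero current, each of the corresponding distributions $\nu_\eta$ at time $T$ still has mass in $\mathbb H_-$.

For real $\phi\in C_c^\infty(\mathbb H_-)$, the quantity $O_\eta(I)=\int\phi\circ M_{\eta,T}\,d\mu$ is a smooth function of the Möbius map $M_{\eta,T}$. A small displacement at time $T-s$ of a unit that ends at $z$ is multiplied by $1/E_{-s}'(z)$. Hence the derivative of $O_\eta$ at zero current is $\int_0^TI(T-s)\mathcal K_\eta(s)\,ds$, where
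$$\mathcal K_\eta(s)=2\,\mathrm{Re}\int\big(\cos ks+zk^{-1}\sin ks\big)^2\,\partial_z\phi\;d\nu_\eta.$$
In particular,
$$\mathcal K_\eta'(0)=2\,\frac d{dr}\Big|_{r=1}\int\phi(rz)\,\nu_\eta(dz).$$
If this vanished for every $\phi$, then $\int\phi(rz)\,\nu_\eta(dz)$ would be constant in $r$. That integral tends to $0$ as $r\to\infty$, so we would have $\nu_\eta(\mathbb H_-)=0$. For each of our values of $\eta$ we can therefore choose $\phi$ so that $\mathcal K_\eta$ is not constant.

Each $\mathcal K_\eta$ is a linear combination of $1$, $e^{\pm2iks}$ and $e^{\pm2i\bar ks}$. Because $\mathrm{Re}\,k^2=\eta$, different values of $\eta$ share no nonzero exponent. Thus $\mathcal K_1,\dots,\mathcal K_{d+1}$ are linearly independent on $(0,T)$. There is then a $(d+1)$-dimensional space of currents in $C_c^\infty(0,T)$ on which $O=(O_1,\dots,O_{d+1})$ has an invertible derivative at $0$. On this space $O$ is injective near $0$.

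On a small sphere centered at $0$ in this space, the map $I\mapsto X(T)\in\mathbb R^d$ is continuous. By the Borsuk–Ulam theorem it takes the same value at some pair $I$ and $-I$. Equation (S9) then gives $O(I)=O(-I)$, contradicting injectivity. This proves Theorem 2(c). ∎

## IV. Convergence to the planar equation

We prove Theorem 3.

### A. Existence, uniqueness and boundedness

Write $Z[c]$ for the mean field produced by a drive $c$. For uniformly bounded drives on $[0,T]$, Lemmas 2 and 3 and Eq. (S4) give
$$|Z[c_1](t)-Z[c_0](t)|\le C\Lambda\Big(\int_0^t|c_1-c_0|\,ds\Big). \tag{S10}$$
We use this log-Lipschitz bound in the manner familiar from planar fluid flow [16].

First suppose that $F$ is bounded and globally Lipschitz in $Z$. Starting from the zero drive, iterate $c_{n+1}(t)=F(Z[c_n](t),t)$. By (S10) and Fatou's lemma, the function $e(t)=\limsup_{m,n\to\infty}\int_0^t|c_m-c_n|\,ds$ obeys
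$$e(t)\le C\int_0^t\Lambda(e(s))\,ds.$$
Since $\int_0^1dx/\Lambda(x)=\infty$, Osgood's lemma gives $e=0$. By (S10), the iterates converge uniformly on $[0,T]$ to a solution. The same inequality, applied to two solutions, proves uniqueness.

For general $F$, compose it with the radial projection of $Z$ onto a large disc. This preserves the growth and sign conditions. By (S4), any solution of the original or the truncated problem satisfies $|Z|\le(1+K)|W_p|$. Lemma 1 therefore applies to $W_p$ with $h=\eta_p+c$. It bounds $W_p$ and $Z$ independently of time and of the radius of the disc. For a large radius the two problems have the same solutions. This proves global existence, uniqueness, and boundedness of $Z$ and $c$.

### B. Upper bound

From now on $|c|\le L$, with $L$ enlarged if necessary, and $\mathrm{Im}\,c\ge\gamma$. For real $\eta$ put $k=\max(1,|\eta|^{1/2})$. We claim that
$$P(t)\ge\beta t\,e^{\beta t/k}\qquad\text{for all }\eta\in\mathbb R,\ t\ge0. \tag{S11}$$

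Let $\|\cdot\|$ be the $L^2$ norm on an interval $[s,s+1]$. The standard interpolation inequality and the equation for $u$ give
$$\|\dot u\|^2\le C\big(\|u\|\|\ddot u\|+\|u\|^2\big)\le Ck^2\|u\|^2. \tag{S12}$$
Since $P$ is increasing and $P\le|u\dot u|$, we get $P(s)\le Ck\|u\|^2$. By (S1), $P(s+1)-P(s)\ge\gamma\|u\|^2$. Hence
$$P(s+1)\ge(1+\beta/k)P(s). \tag{S13}$$

Next we show that $P(t)\ge\beta t$ for $t\le k$. Because $P\ge1$, we may assume that $t\ge1$ and that $k$ is large. If $\eta=-k^2$, then (S1) and (S3) give $P(1)\ge k$, which suffices. If $\eta=k^2$, the energy $\mathcal E=|u|^2+|\dot u|^2/k^2$ obeys $|\dot{\mathcal E}|\le L\mathcal E/k$, so
$$e^{-L}\le\mathcal E\le2e^L\quad\text{on }[0,k]. \tag{S14}$$
By (S12), every unit interval in $[0,k]$ then has $\|u\|^2\ge\beta$, and (S1) gives $P(t)\ge\beta t$.

For $t\ge k$, iterating (S13) from time $k$ gives $P(t)\ge\beta ke^{\beta t/k}$. After decreasing $\beta$, the two ranges together yield (S11).

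Combining (S2), (S5) and (S11), we find for $t\ge1$
$$\int_{B_\ell}g|Y|\,d\eta\le\frac C{t^2}\,\frac t\ell\,e^{-\beta t/\ell}. \tag{S15}$$
The interval $|\eta|\le1$ contributes $O(e^{-\beta t})$. Summation over $\ell=1,2,4,\dots$ gives
$$\int g|Y|\,d\eta\le Ct^{-2}. \tag{S16}$$
With (S4) and the local Lipschitz property of $F$, this proves (12).

At $\eta=\eta_p$, Eq. (S1) gives
$$\dot P/P=\mathrm{Im}(\eta_p+c)/\mathrm{Im}\,W_p\ge\delta/\sup_t|W_p|.$$
So $Y_p$ decays exponentially. When (10) holds, so do both errors in (12). This completes part (a).

### C. Lower bounds

By (S14), $|Y|\ge e^{-L}/2$ whenever $\eta\ge t^2\ge1$. Therefore
$$\int_{t^2}^{4t^2}g|Y|\,d\eta\ge\beta t^{-2}\qquad(t\ge1). \tag{S17}$$

For part (b), the drive does not depend on the initial state. Let $t_j=3^{j^2}$ for $j\ge1$. For $\eta\in[t_j^2,4t_j^2]$, let $\mu_\eta$ be the point mass at $i+\xi$, where
$$\xi=\frac\theta{1+S\theta},\qquad\theta=\frac{\bar Y}{3|Y|},$$
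and $Y,S$ are evaluated at $(\eta,t_j)$. For all other $\eta$, take the point mass at $i$. Since $|S|\le1$, we have $|\xi|\le1/2$. The state is therefore admissible, and $|H_\eta|\le1$ on $\mathbb D$.

At time $t_j$ we have $YH_\eta(S)=|Y|/3$ on the $j$-th interval. By (S17), this interval contributes at least $\beta t_j^{-2}$ to the integral in (S4). By (S15), the other intervals together contribute at most
$$Ct_j^{-2}\sum_{l\ne j}\min(t_j/t_l,\,t_l/t_j)=o(t_j^{-2})$$
in modulus. This proves (b).

For part (c), transporting the density (3) by the map (7) gives
$$\alpha(\eta,t)=\frac{\alpha_0|Y|}{|1-S(q_0-i)|^2+\alpha_0^2|S|^2}.$$
The denominator is continuous and positive on the compact set $\mathbb D$. The claim follows from (S16) and (S17). ∎

## V. Limit sets of the firing-rate dynamics

We prove the Corollary. By (12), $Z$ and $W_p$ have the same limit set. It is compact and connected, because $W_p$ is bounded and continuous. It lies in $\mathbb H_+$, because
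$$\frac d{dt}\mathrm{Im}\,W_p\ge\delta-C\,\mathrm{Im}\,W_p.$$
If $t_n\to\infty$, the Arzelà–Ascoli theorem gives a subsequence along which $W_p(t_n+\cdot)$ converges locally uniformly on $\mathbb R$. By (12), every such limit solves (11). The limit set is therefore invariant.

Now let $g_e=0$. Put $\Gamma'=\Gamma+\delta$ and $y=(\mathrm{Im}\,W_p)^{-1/2}$, which is bounded above and away from zero. Since $\mathrm{Im}\,F=\Gamma$ is constant, the imaginary part of (8) gives exactly
$$\mathrm{Re}\,W_p=-\dot y/y-\Gamma'y^2/2.$$
Substitution into the real part of (12) gives a damped oscillator:
$$\ddot y+2\Gamma'y^2\dot y+U'(y)=O(t^{-2}),\qquad U'(y)=\frac{\Gamma'^2y^5}4+\eta_0y+\frac J{(\pi^2-\kappa)^{1/2}\,y}-\frac1{y^3}.$$
Multiply by the bounded function $\dot y$ and integrate. This shows that $\int_0^\infty\dot y^2\,dt<\infty$. Every limit solution therefore has constant $y$, and hence is a fixed point. There are finitely many fixed points with $R>0$, since $y^3U'(y)$ is a nonzero polynomial. The limit set is connected, so it is a single fixed point. ∎
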